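\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,textwidth=16cm,textheight=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\setlist[enumerate]{leftmargin=*,label=\normalfont{(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ft}{\tilde f}
\newcommand{\hnu}{\hat\nu}

\title{Optimal Derivative-Free Convex Optimization\\ with Rounded Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many digits of the function values are needed to minimize a smooth convex
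function of $n$ variables. Suppose that the values are rounded to a grid of spacing~$\sigma$.
For strongly convex functions with condition number~$\kappa$, the best accuracy attainable with
polynomially many evaluations is $\sigma\min\{\sqrt\kappa,n\}$, up to a constant and a logarithm
in the second term. The usual bound for finite differences is $n\kappa\sigma$, and no algorithm
can substantially improve on $\sigma\min\{\sqrt{n\kappa},n\}$ if the errors are arbitrary.
Up to logarithms, the best accuracy costs no more evaluations than optimization with exact values.
For $\kappa\le n^2$, a deterministic two-dimensional subspace method attains it with
$\OO(n\sqrt\kappa\log(n\kappa))$ evaluations per halving of the error.
Without strong convexity, the best accuracy is
$\min\{(LR^2\sigma)^{1/2},(nLR^2\sigma^3)^{1/4},n\sigma\}$ up to logarithms, where $L$ is the
smoothness constant and $R$ bounds the distance to a solution.
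The lower bounds cover all randomized algorithms.
\end{abstract}

\section{Introduction}

We study the minimization of a function $f:\RR^n\to\RR$ whose values are reported with only a
few digits. The following two assumptions hold throughout.

\begin{assumption}\label{asm:f}
The function $f$ is convex, has a minimizer $x_*$, and has an $L$-Lipschitz gradient.
It is $\mu$-strongly convex for some $\mu\ge0$. We write $f_*=f(x_*)$ and
$\kappa=L/\mu\in[1,\infty]$.
\end{assumption}

\begin{assumption}\label{asm:Q}
An evaluation at $x$ returns $\ft(x)=Q(f(x))$, where $Q:\RR\to\RR$ is nondecreasing.
There are $\sigma,u\ge0$ such that
\[
f_*\le a\le b\ \text{ and }\ Q(a)=Q(b)\quad\Longrightarrow\quad b-a\le\sigma+u(a-f_*).
\]
\end{assumption}

Rounding to a grid of spacing $\sigma$ satisfies Assumption~\ref{asm:Q} with $u=0$.
Truncation to $d$ significant digits satisfies it with $u=10^{1-d}$ and $\sigma=u|f_*|$.
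We call $x$ an $\epsilon$-solution if $f(x)-f_*\le\epsilon$. Norms are Euclidean unless marked
otherwise, $e^i$ is the $i$th coordinate vector, and $B(c,R)$ is a closed ball.

Our starting point is the work of Zhang~\cite{Zhang} on derivative-free optimization in
low-dimensional subspaces. Its analysis uses exact values and gives an evaluation count linear
in~$n$. Its experiments go further: they achieve large reductions on problems with $10^4$
variables from values truncated to three significant digits. Existing error bounds do not
suggest this. A forward difference with step $h$ has a gradient error of up to
$\sqrt n(Lh/2+\sigma/h)$, which leads to an accuracy of order $n\kappa\sigma$
(see, e.g.,~\cite{BBN}). We therefore ask how many digits are really needed, and whether
having so few slows the optimization down. The next two theorems answer both questions for
convex problems.

\begin{theorem}\label{thm:upper}
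There is an absolute constant $C$ such that, in each case below, a deterministic algorithm
finds an $\epsilon$-solution. It uses the stated bounds on $f$, does not know $Q$, and only
compares rounded values with each other.
\begin{enumerate}
\item Suppose that $\mu>0$, $f(x_0)-f_*\le\Delta$, $0<\epsilon\le\Delta/2$, and
\[
C\min\{\sqrt\kappa,\,n\}\,(\sigma+u\epsilon)\le\epsilon .
\]
The number of evaluations is $\OO(n\sqrt\kappa\log(2n\kappa)\log(\Delta/\epsilon))$ if
$\kappa\le n^2$, and $\OO(n^2\log^2(n\kappa\Delta/\epsilon))$ otherwise.
\item Suppose that $\|x_0-x_*\|\le R$, $K=LR^2/\epsilon\ge2$, and
\[
C\min\{K,\,(nK)^{1/3},\,n\}\,(\sigma+u\epsilon)\le\epsilon .
\]
The number of evaluations is $\OO(n\sqrt K\log(nK))$ if $K\le n^2$, and
$\OO(n^2\log^2(nK))$ otherwise.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $Q$ be constant on some open interval of length $\sigma>0$. Given $L,R,\epsilon>0$,
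$\kappa\in[1,\infty]$, and a budget $N\ge1$, put $K=LR^2/\epsilon$ and $M=n/\log(2N+2)$.
Suppose that
\begin{equation}\label{eq:lower}
1\le\epsilon/\sigma\le2^{-13}\min\{\sqrt\kappa,\,K,\,(MK)^{1/3},\,M\}.
\end{equation}
Then, for every randomized algorithm that makes at most $N$ evaluations, there is an $f$
satisfying Assumption~\ref{asm:f} with $\|x_*\|\le R$ on which the algorithm returns an
$\epsilon$-solution with probability at most $1/(2N+2)$.
This holds even if the algorithm knows $Q$ and $f_*$.
\end{theorem}

Taking $R$ large in Theorem~\ref{thm:lower} matches Theorem~\ref{thm:upper}(a), and taking
$\kappa=\infty$ matches Theorem~\ref{thm:upper}(b). The only differences are absolute constants
and the replacement of $n$ by $M$. Table~\ref{tab} compares these thresholds with earlier ones.
Up to logarithms, the evaluation counts are those known for exact values, whose optimality
is established in the parameter ranges treated in~\cite{Dorn,Wu1,Wu2}.

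\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
& Forward differences & Arbitrary errors & Rounded values\\
& (sufficient) & (necessary~\cite{PV}) & (necessary and sufficient)\\
\midrule
Strongly convex & $n\kappa$ & $\min\{\sqrt{n\kappa},n\}$ & $\min\{\sqrt\kappa,n\}$\\
Convex & $nK$ & $\min\{\sqrt{nK},n\}$ & $\min\{K,(nK)^{1/3},n\}$\\
\bottomrule
\end{tabular}
\caption{The ratio $\epsilon/\sigma$ for polynomial budgets, up to constants and logarithms.}
\label{tab}
\end{table}

In terms of significant digits, the results read as follows.

\begin{corollary}\label{cor}
Consider functions with $\kappa<\infty$ and $f_*=0$, truncated to $d\ge1$ significant digits,
and let $u=10^{1-d}$. If $1/u\ge C\min\{\sqrt\kappa,n\}$, then Theorem~\ref{thm:upper}(a)
applies for every $\epsilon\in(0,\Delta/2]$. If $1/u\le2^{-13}\min\{\sqrt\kappa,M\}$, then every
randomized algorithm with $N$ evaluations has an instance on which it finds a point with
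$f\le f(x_0)/(1+u)$ with probability at most $1/(2N+2)$.
\end{corollary}

Thus, in high dimension, $\frac12\log_{10}\kappa+\OO(1)$ digits give accelerated linear
convergence, however large $n$ is. With a constant number of digits fewer, essentially no
progress is possible.

\section{Gradient directions from rounded values}\label{sec:normal}

A rounded value says little about $f(x)$, but the places where $\ft$ jumps lie on exact level
surfaces of~$f$. Define
\[
\LL(x)=\{y:\ft(y)\le\ft(x)\},\qquad t(x)=\sup\{a:Q(a)\le\ft(x)\}.
\]
The number $t(x)$ is used only in the analysis. It is a nondecreasing function of $\ft(x)$, and
Assumption~\ref{asm:Q} gives
\begin{gather}
f(x)\le t(x)\le f(x)+\sigma+u(f(x)-f_*),\label{eq:t}\\
\{y:f(y)<t(x)\}\subset\LL(x)\subset\{y:f(y)\le t(x)\}.\label{eq:sandwich}
\end{gather}
Call $(y',y)$ a \emph{$\zeta$-bracket} for $\LL(x)$ if $y'\in\LL(x)$, $y\notin\LL(x)$, and
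$\|y-y'\|\le\zeta$. By~\eqref{eq:sandwich} and convexity, a bracket satisfies
\begin{equation}\label{eq:bracket}
t(x)\le f(y)\le t(x)+\zeta\|\nabla f(y)\|.
\end{equation}
If $q\notin\LL(x)$, bisection on the segment $[x,q]$ produces a bracket. In that case $q-y$ is a
nonnegative multiple of $y-x$, and $\nabla f(y)^\top(y-x)\ge f(y)-f(x)\ge0$. Hence
\begin{equation}\label{eq:exit}
\nabla f(y)^\top(q-y)\ge0.
\end{equation}

At a bracket, the direction of the gradient can be recovered to high accuracy, however coarse
$Q$ is. The procedure adapts gradient estimation from comparisons~\cite{KNT,ZL}.

\begin{proposition}\label{prop:normal}
Let $\delta\in(0,1/2]$ and $\gamma>0$. Let $(y',y)$ be a $\zeta$-bracket for $\LL(x)$ with
$\zeta\le\delta^2\gamma/(288n^3L)$, and suppose that $g=\nabla f(y)$ satisfies $\|g\|\ge\gamma$.
Then $\OO(n\log(n/\delta))$ evaluations suffice to compute a unit vector $\hnu$ with
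$\|\hnu-g/\|g\|\|\le\delta$.
\end{proposition}

\begin{proof}
Put $\nu=g/\|g\|$, $\beta=\delta/(4n)$, and $h=\beta\gamma/(9nL)$, so that $\zeta\le\beta h/2$.
For $\|w\|\le3\sqrt n$, convexity, smoothness, and~\eqref{eq:bracket} give
\[
hg^\top w\le f(y+hw)-t(x)\le hg^\top w+\zeta\|g\|+\tfrac92nLh^2\le h\|g\|(\nu^\top w+\beta).
\]
One evaluation therefore tests the sign of $\nu^\top w$:
\begin{equation}\label{eq:test}
y+hw\in\LL(x)\ \Rightarrow\ \nu^\top w\le0,\qquad
y+hw\notin\LL(x)\ \Rightarrow\ \nu^\top w\ge-\beta .
\end{equation}
Test each $w=e^i$, and set $d_i=-1$ in the first case and $d_i=1$ in the second.
Then $d_i\nu_i\ge|\nu_i|-2\beta$, and so $1/2\le\nu^\top d\le\sqrt n$.
The vector $r=\nu/(\nu^\top d)$ has entries in $[-2,2]$ and norm at least $1/\sqrt n$.

For $\tau\in[-2,2]$ and $w=e^i-\tau d$, we have $\nu^\top w=(\nu^\top d)(r_i-\tau)$.
Thus~\eqref{eq:test} certifies either $r_i\le\tau$ or $r_i\ge\tau-2\beta$.
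Bisect $[-2,2]$ until the interval has length at most $2\beta$, and let $\hat r_i$ be its left
endpoint. Then $|\hat r_i-r_i|\le2\beta$. The vector $\hnu=\hat r/\|\hat r\|$ satisfies
$\|\hnu-\nu\|\le2\|\hat r-r\|/\|r\|\le4n\beta=\delta$.
\end{proof}

The number of evaluations in this procedure does not depend on whether $\|g\|\ge\gamma$ holds.
If it fails and $\hat r=0$, we take $\hnu=e^1$.

\section{A subspace algorithm for rounded values}\label{sec:alg}

Algorithm~\ref{alg} is designed to halve the error. It maintains an incumbent $x$, whose rounded
value never increases, and an auxiliary point $z$ that approaches $x_*$.
Its inputs are a point $x_{\rm in}$, a ball $B(c,R)$ containing $x_*$, a target $\epsilon$, and a
bound $\omega$ on the rounding error. Its parameters are
\begin{gather*}
K=LR^2/\epsilon,\quad T=2\lceil36\sqrt K\rceil,\quad s_0=RK^{-3/4},\quad
s_1=\sqrt{2\omega/L},\quad\lambda=RK^{-1/4}/8,\\
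\delta=\frac{\lambda}{4R},\quad D=\|x_{\rm in}-c\|+(2+3\sqrt n+T)R,\quad
\gamma=\frac\epsilon D,\quad
\zeta=\min\Bigl\{\frac{s_1}8,\frac{\delta^2\gamma}{288n^3L}\Bigr\}.
\end{gather*}

\begin{algorithm}\label{alg}
Set $x=x_{\rm in}$ and $z=c$. Repeat the following $T$ times, and then return $x$.
\begin{enumerate}[label=\arabic*.]
\item If $\ft(z)\le\ft(x)$, set $x=z$ and call this a \emph{poll iteration}.
Otherwise call it a \emph{segment iteration}.
\item Find a $\zeta$-bracket $(y',y)$ for $\LL(x)$. In a segment iteration, bisect $[x,z]$.
In a poll iteration, call a radius $\rho$ \emph{inner} if all the points $z\pm\rho e^i$ lie in
$\LL(x)$. If $3\sqrt nR$ is inner, return $x$. Otherwise bisect $[0,3\sqrt nR]$ to find an inner
$\rho$ and a non-inner $\rho'\in(\rho,\rho+\zeta]$. Choose $e\in\{\pm e^i\}$ with
$y=z+\rho'e\notin\LL(x)$, and put $y'=z+\rho e$.
\item Compute $\hnu$ at $y$ by Proposition~\ref{prop:normal}.
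\item Replace $x$ by a point of least rounded value in $\{x,\,y-s_0\hnu,\,y-s_1\hnu\}$.
\item Replace $z$ by the projection of $z-\lambda\hnu$ onto $B(c,R)$, unless this is a poll
iteration in which Step~4 decreased $\ft(x)$.
\end{enumerate}
\end{algorithm}

Step~4 searches the plane through $x$ spanned by $y-x$ and $\hnu$, in the spirit of the
iterated-subspace methods of~\cite{CTSG,Zhang}. The algorithm stores $\OO(n)$ numbers and does
$\OO(n)$ arithmetic per evaluation.

The \textbf{main point} is that progress does not have to be visible in the rounded values.
If the gradient at $y$ is large, a step along $-\hnu$ crosses a rounding threshold. If it is
small, the step may go unnoticed. In that case, however, the tangent hyperplane at $y$ is far
from $x_*$, and $z$ moves substantially closer to $x_*$.

\subsection{Convergence of one stage}

\begin{proposition}\label{prop:stage}
Suppose that $x_*\in B(c,R)$, $K\ge1$, $t(x_{\rm in})\le f_*+2\epsilon$, and
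$\omega\ge\sigma+2u\epsilon$ with $\omega>0$. Suppose also that $A=\epsilon/\omega$ satisfies
\begin{equation}\label{eq:A}
A\ge2\sqrt K\qquad\text{and}\qquad A\ge100\min\{\sqrt\kappa,\,K,\,(nK)^{1/3}\}.
\end{equation}
Then Algorithm~\ref{alg} returns $x$ with $t(x)\le f_*+\epsilon$, after
$\OO(n\sqrt K\log(nKAD/R))$ evaluations.
\end{proposition}

\begin{proof}
Each bisection in Step~2 has $\OO(\log(D/\zeta))$ steps of at most $2n$ evaluations.
Together with Proposition~\ref{prop:normal}, this gives the evaluation count.

For the accuracy, assume $f_*=0$ and write $t=t(x)$, which never increases.
Suppose for a contradiction that $t>\epsilon$ throughout, including at termination.
Since $t\le2\epsilon$, it follows from~\eqref{eq:t} that
\begin{equation}\label{eq:cell}
t(p)\le f(p)+\omega\quad\text{for every }p\in\LL(x).
\end{equation}
We will also use
\[
\|z-x_*\|\le2R,\qquad Ls_0^2=\epsilon/\sqrt K\ge2\omega=Ls_1^2,\qquad
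8Ls_0\lambda=\epsilon,\qquad s_0\le R .
\]

(a) \emph{Inner radii are small.}
In a poll iteration, \eqref{eq:cell} gives $f(z)\ge t-\omega\ge\epsilon/2$, and hence
$\|\nabla f(z)\|\ge\epsilon/(4R)$. Let $\rho$ be inner.
Then $f(z\pm\rho e^i)\le f(z)+\omega$, so convexity and strong convexity give
\begin{equation}\label{eq:inner}
\rho\,|\partial_if(z)|\le\omega\ \text{ for all }i,\qquad\mu\rho^2/2\le\omega .
\end{equation}
The first inequality implies
\begin{equation}\label{eq:rho}
\rho\le4\sqrt nR/A\le2\sqrt nR .
\end{equation}
Thus the algorithm does not return in Step~2.

(b) \emph{Large gradients lower the level.}
Let $g=\nabla f(y)$. The point $y$ lies within $\max\{\|x-c\|,(1+3\sqrt n)R\}$ of $c$, and the
trial points lie within $R$ of $y$. By induction, $\|y-x_*\|\le D$. By convexity,
\begin{equation}\label{eq:conv}
g^\top(y-x_*)\ge f(y)\ge t>\epsilon .
\end{equation}
Hence $\|g\|\ge\gamma$, and Proposition~\ref{prop:normal} applies.
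Let $s\in\{s_0,s_1\}$ and suppose that $\|g\|\ge2Ls$.
Using~\eqref{eq:bracket}, $\zeta\le s/8$, and $\delta\le1/8$, we obtain
\[
f(y-s\hnu)\le t+\zeta\|g\|-(1-\delta)s\|g\|+\tfrac12Ls^2\le t-Ls^2 .
\]
Since $\omega\le Ls^2/2$, inequality~\eqref{eq:cell} now shows that
\begin{equation}\label{eq:drop}
\|g\|\ge2Ls\quad\Longrightarrow\quad\text{Step 4 decreases $t$ by at least $Ls^2/2$.}
\end{equation}

(c) \emph{Whenever Step 5 updates $z$, the point $z$ before the update satisfies}
\begin{equation}\label{eq:margin}
g^\top(z-x_*)\ge\epsilon/2 .
\end{equation}
In a segment iteration, this follows from~\eqref{eq:exit} and~\eqref{eq:conv}.
In a poll iteration, Step~4 has not decreased $\ft(x)$, so~\eqref{eq:drop} gives
$\|g\|<2Ls_1=\sqrt{8L\omega}$. In particular, $\|g\|\zeta\le\omega/2\le\epsilon/4$, and
\eqref{eq:conv} yields
\[
g^\top(z-x_*)\ge\epsilon-\|g\|(\rho+\zeta)\ge\tfrac34\epsilon-\|g\|\rho .
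\]
We consider the three possibilities in~\eqref{eq:A}.
If $A\ge100\sqrt\kappa$, then~\eqref{eq:inner} gives $\|g\|\rho\le4\omega\sqrt\kappa\le\epsilon/4$.
If $A\ge100(nK)^{1/3}$, then~\eqref{eq:rho} gives
$\|g\|\rho\le\epsilon\sqrt{128nK/A^3}\le\epsilon/4$. Either bound proves~\eqref{eq:margin}.

Finally, suppose that $A\ge100K$. The standard cocoercivity inequality and~\eqref{eq:inner} give
\[
\|\nabla f(y')-\nabla f(z)\|^2\le2L\bigl[f(y')-f(z)-\rho\nabla f(z)^\top e\bigr]\le4L\omega .
\]
Therefore $\|g-\nabla f(z)\|\le2\sqrt{L\omega}+L\zeta\le2.2\sqrt{L\omega}$, and
\[
g^\top(z-x_*)\ge f(z)-4.4R\sqrt{L\omega}\ge\epsilon\bigl(1-1/A-4.4\sqrt{K/A}\bigr)\ge\epsilon/2 .
\]

(d) \emph{Counting the updates of $z$.}
By~\eqref{eq:margin}, every update satisfies
$\hnu^\top(z-x_*)\ge\epsilon/(2\|g\|)-\lambda/2$. Since the projection is nonexpansive, the new
point $z^+$ satisfies
\[
\|z^+-x_*\|^2-\|z-x_*\|^2\le2\lambda^2-\lambda\epsilon/\|g\| .
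\]
Call the update large if $\|g\|>2Ls_0$, and small otherwise. The right-hand side is at most
$2\lambda^2$ for a large update and at most $-2\lambda^2$ for a small one.
By~\eqref{eq:drop}, an iteration with a large update lowers $t$ by at least $\epsilon/(2\sqrt K)$,
so there are fewer than $2\sqrt K$ large updates. The number of small updates exceeds the number
of large ones by at most $R^2/(2\lambda^2)=32\sqrt K$.
Thus $z$ is updated fewer than $36\sqrt K$ times.

On the other hand, an iteration that does not update $z$ ends with $\ft(x)<\ft(z)$.
The next iteration is then a segment iteration, which does update $z$.
So there are at least $T/2\ge36\sqrt K$ updates, a contradiction.
\end{proof}

\subsection{Evaluation complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) for $\kappa\le n^2$ and of (b) for $K\le n^2$]
Take $C\ge400$. We run Algorithm~\ref{alg} with targets
$\epsilon_j=2^{1-j}\epsilon_1$ for $j=1,2,\dots$, stopping after the first stage with
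$\epsilon_j\le\epsilon$. The first stage starts from $x_0$, and each later one from the previous
output. In stage $j$ we use $\omega=\epsilon_j/A$, with $A$ specified below.
In both cases $2A(\sigma+u\epsilon)\le\epsilon$. As $\epsilon_j\ge\epsilon/2$, this ensures
$\omega\ge\sigma+2u\epsilon_j$.

For (a), take $\epsilon_1=\Delta$ and $A=100\sqrt\kappa$. By~\eqref{eq:t},
$t(x_0)\le f_*+2\epsilon_1$. In stage $j$, take $c=x_{\rm in}$ and $R^2=4\epsilon_j/\mu$.
Strong convexity gives $x_*\in B(c,R)$. The parameter $K$ of the stage equals $4\kappa$,
so~\eqref{eq:A} holds. Each of the $\OO(\log(\Delta/\epsilon))$ stages uses
$\OO(n\sqrt\kappa\log(2n\kappa))$ evaluations.

For (b), take $\epsilon_1=LR^2/2$ and $A=200\min\{K,(nK)^{1/3}\}$, and use the ball $B(x_0,R)$ in
every stage. Again $t(x_0)\le f_*+2\epsilon_1$. The parameter of stage $j$ is $K_j=2^j\le2K$.
Since $K\le n^2$, we have $A\ge200\sqrt K$, so~\eqref{eq:A} holds with $K_j$ in place of $K$.
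A stage increases the distance from the incumbent to $x_0$ by at most $(1+3\sqrt n+T)R$, so $D/R$
is bounded by a polynomial in $n$ and $K$. Summing $\OO(n\sqrt{K_j}\log(nK))$ over $j$
completes the proof.
\end{proof}

\subsection{Very ill-conditioned problems}\label{sec:cut}

When $\kappa$ or $K$ exceeds $n^2$, we pass the directions $\hnu$ to a cutting-plane method.
Let $P=\{y:a_i^\top y\le b_i,\ i=1,\dots,m\}$ be a bounded polytope. At an interior point $z$, put
\[
\bar a_i=\frac{a_i}{b_i-a_i^\top z},\qquad H=\sum_i\bar a_i\bar a_i^\top,\qquad
\ell_i=\bar a_i^\top H^{-1}\bar a_i .
\]
Then $\ell_i\le1$ and $\sum_i\ell_i=n$. The volumetric center of $P$ is the point $z$ that
minimizes $\log\det H$, and there $\sum_i\ell_i\bar a_i=0$.

We use the following theorem of Vaidya~\cite{Vaidya}; see \cite[Section~2.3]{Bubeck} for the
version with exact centers. There are absolute constants $\alpha,\beta>0$ with this property.
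Start from a regular simplex circumscribed about $B(x_0,2R)$. At each step, compute the
volumetric center $z$. If $\min_i\ell_i<\alpha$, delete a constraint with least $\ell_i$.
Otherwise, for an arbitrary $a\ne0$, add the constraint
\begin{equation}\label{eq:cut}
a^\top y\le a^\top z+\beta\sqrt{a^\top H^{-1}a}.
\end{equation}
Then, for $0<r\le R$, the polytope contains no ball of radius $r/2$ after
$\OO(n\log(2nR/r))$ steps.

\begin{proposition}\label{prop:cut}
Suppose that $\|x_0-x_*\|\le R$, $K=LR^2/\epsilon\ge2$, and $Cn(\sigma+u\epsilon)\le\epsilon$ for
a sufficiently large absolute constant $C$. Then a deterministic algorithm finds an
$\epsilon$-solution with $\OO(n^2\log^2(nK))$ evaluations.
\end{proposition}

\begin{proof}
Assume $f_*=0$ and let $r=\sqrt{2\epsilon/L}\le R$, so that $f\le\epsilon$ on $B(x_*,r)$.
Run Vaidya's method for the stated number of steps, keeping an incumbent $x$ that starts at $x_0$.
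When a constraint is to be added, we have $m\le n/\alpha$. Define
\[
p_i=\beta H^{-1}\bar a_i,\qquad\mathcal Y=\{z\}\cup\{z\pm p_i:i=1,\dots,m\},
\]
and choose $a$ as follows.
\begin{enumerate}
\item If some $q\in\mathcal Y$ lies outside $B(x_0,2R)$, take $a=q-x_0$.
\item Otherwise, set $x=z$ if $\ft(z)\le\ft(x)$. Stop if $\mathcal Y\subset\LL(x)$.
If not, choose $q\in\mathcal Y\setminus\LL(x)$, bisect $[x,q]$, and take $a=\hnu$ from
Proposition~\ref{prop:normal} with $\gamma=\epsilon/(3R)$ and $\delta=r/(6R)$.
\end{enumerate}
Each step uses $\OO(n\log(nK))$ evaluations, which gives the stated total.
Suppose that the final incumbent has $t(x)>\epsilon$, so that this holds throughout.

We first show that $G=B(x_*,r/2)$ always remains in $P$.
Since $p_i^\top Hp_i=\beta^2\ell_i\le\beta^2$, every $q\in\mathcal Y$ satisfies~\eqref{eq:cut}.
It therefore suffices to prove $a^\top w\le a^\top q$ for $w\in G$. In case (a), this follows from
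$G\subset B(x_0,2R)$. In case (b), let $y$ be the outer point of the bracket and
$\nu=\nabla f(y)/\|\nabla f(y)\|$. Since $f(y)>\epsilon$ and $\|y-x_*\|\le3R$, we have
$\|\nabla f(y)\|\ge\gamma$. Since $f(y)>f(x_*+r\nu)$, convexity gives $\nu^\top(y-x_*)\ge r$.
With~\eqref{eq:exit}, this yields $\hnu^\top(q-x_*)\ge r-3R\delta=r/2$, as required.

By Vaidya's theorem, the algorithm must therefore stop in case (b).
Then $x=z$, and convexity gives $|\nabla f(z)^\top p_i|\le t(z)-f(z)$ for every $i$.
Put $w_i=\bar a_i^\top(x_*-z)$. We have $w_i\le1$ and $\sum_i\ell_iw_i=0$, and hence
$\sum_i|w_i|\le\alpha^{-1}\sum_i\ell_i|w_i|\le2n/\alpha$.
Moreover, $x_*-z=\beta^{-1}\sum_iw_ip_i$. With $\Lambda=2n/(\alpha\beta)$, we obtain
\[
f(z)\le\nabla f(z)^\top(z-x_*)\le\Lambda\bigl(t(z)-f(z)\bigr)\le\Lambda\bigl(\sigma+uf(z)\bigr).
\]
For $C$ large, this gives $f(z)\le2\Lambda\sigma$, and then $t(z)\le\epsilon$ by~\eqref{eq:t}.
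This is a contradiction.
\end{proof}

Proposition~\ref{prop:cut} proves the remaining case of Theorem~\ref{thm:upper}(b).
Applied with $R^2=2\Delta/\mu$, it also proves the remaining case of Theorem~\ref{thm:upper}(a).

\section{A lower bound for all algorithms}\label{sec:lower}

We use the hidden-direction principle of Li and Risteski~\cite{LR}, with the family of functions
introduced in~\cite{PV} for arbitrary errors. Under rounding, it is not enough that the functions
are close to a common radial function. Wherever they differ from each other in the visible region,
their values must lie within a single rounding interval. This forces a different choice of
parameters, which produces the thresholds in~\eqref{eq:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale the variables so that $L=2$. This leaves $K$ and $\kappa$ unchanged, and
$\mu=2/\kappa\le1$. Put
\[
A=\frac\epsilon\sigma,\qquad\eta=\frac2{\sqrt M},\qquad b=\sqrt{\sigma/8},\qquad r=128Ab,\qquad
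a=b\min\Bigl\{1,\frac1{128A\eta}\Bigr\}.
\]
Then $br=16\epsilon$ and $r^2=2^{11}A\epsilon$. Condition~\eqref{eq:lower} implies
\begin{equation}\label{eq:pars}
\eta\le\tfrac12,\qquad128A\eta^2\le1,\qquad b\eta\le a\le b,\qquad
a\eta r\le\frac\sigma8,\qquad\mu r^2\le\frac\sigma{32}.
\end{equation}
For a unit vector $v$, define
\begin{align*}
\varphi(x)&=\max\{w^\top x:\|w\|\le1,\ |v^\top w|\le\eta\},\\
h(x)&=\max\{b\varphi(x)-(b-a\eta)r,\ -a\,v^\top x\},\\
E(x)&=\min_y\bigl\{h(y)+\tfrac12\|x-y\|^2\bigr\},\qquad F_v(x)=E(x)+\tfrac\mu2\|x\|^2 .
\end{align*}
The function $h$ is convex and $b$-Lipschitz. Its Moreau envelope $E$ is therefore convex, has a
$1$-Lipschitz gradient and the same minimizers as $h$, and satisfies $h-b^2/2\le E\le h$.
Thus $F_v$ is $\mu$-strongly convex with a $2$-Lipschitz gradient.

(a) \emph{The minimum.}
The function $h$ is invariant under reflection in the line $\RR v$, so it can be minimized on
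that line. Since $\varphi(\tau v)=\eta|\tau|$, a minimizer is $\tau_*v$, where
\[
\tau_*=\frac{(b-a\eta)r}{a+b\eta},\qquad E(\tau_*v)=h(\tau_*v)=-a\tau_* .
\]
By~\eqref{eq:pars}, $a\tau_*\ge br/4=4\epsilon$. Also,
\[
\tau_*^2\le(br/a)^2=2^{11}A\epsilon\max\{1,\,2^{16}A^2/M\}\le K\epsilon/2=R^2,
\]
where we used $A\le2^{-13}K$ and $A^3\le2^{-39}MK$. The function $F_v$ has a minimizer of norm at
most $\tau_*\le R$. Next, \eqref{eq:pars} gives $\tau_*^2\le128Ar^2$, and hence
$\mu\tau_*^2\le4\epsilon$. Consequently,
\[
\Gamma:=-\min F_v\ge a\tau_*-\tfrac\mu2\tau_*^2\ge2\epsilon .
\]
By rotational symmetry, $\Gamma$ does not depend on $v$.

(b) \emph{The visible values.}
Call $x$ \emph{visible} if $|v^\top x|\le\eta\|x\|$. For such points, $\varphi(x)=\|x\|$.

Let $x$ be visible with $\|x\|\ge r+b$. The point $y=x-bx/\|x\|$ is visible and $\|y\|\ge r$.
Hence $b\|y\|-(b-a\eta)r\ge a\eta\|y\|\ge-a\,v^\top y$, and the first term in $h$ is active at $y$.
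It follows that $x-y=bx/\|x\|$ is a subgradient of $h$ at $y$, so $y$ attains the minimum
defining $E(x)$. Thus
\begin{equation}\label{eq:far}
F_v(x)=b(\|x\|-r)+a\eta r-\tfrac12b^2+\tfrac\mu2\|x\|^2>0,
\end{equation}
which does not depend on $v$.

Let $x$ be visible with $\|x\|<r+b\le2r$. Then $|h(x)|\le a\eta r+b^2$, and~\eqref{eq:pars} gives
\begin{equation}\label{eq:near}
|F_v(x)|\le a\eta r+\tfrac32b^2+2\mu r^2\le\tfrac38\sigma .
\end{equation}

(c) \emph{Hiding the direction.}
Let $\theta$ be the midpoint of the interval on which $Q$ is constant, and let $f=\theta+F_v$.
By~\eqref{eq:far} and~\eqref{eq:near}, there is one function $q$, independent of $v$, such that
$\ft(x)=q(x)$ at all visible points. Every visible point also satisfies
$f(x)-f_*\ge\Gamma-3\sigma/8>\epsilon$.

Fix the random choices of the algorithm and run it with the answers $q$. Its queries and its
output form a set of at most $N+1$ points, independent of $v$. Now draw $v$ uniformly from the unit
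sphere. By the standard bound for spherical caps, the probability that one of these points is not
visible is at most
\[
2(N+1)\exp(-n\eta^2/2)=\frac1{2N+2}.
\]
If all of them are visible, then the run on $\ft$ coincides with the run on $q$, and its output
is not an $\epsilon$-solution. Averaging over the random choices of the algorithm gives a $v$
with the asserted property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first assertion is Theorem~\ref{thm:upper}(a) with $\sigma=0$. For the second, take $x_0=0$
and use the construction above with $A=1/u$ and $R$ large enough for~\eqref{eq:lower}. Let
\[
f=\frac{F_v+\Gamma}{\Gamma-\sigma/2}.
\]
This function has condition number at most $\kappa$, and $f_*=0$.
Since $\Gamma-\sigma/2>\sigma/u$, its values at the visible points with $\|x\|<r+b$, including
$x_0$, lie in $(1,1+u)$. They are all truncated to~$1$. Its values at the other visible points
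exceed $1$ and do not depend on $v$. Part (c) of the preceding proof now applies.
\end{proof}

\section{Historical remarks and limitations}

For arbitrary errors of size $\sigma$, Belloni et al.~\cite{BLNR} reach accuracy $\OO(n\sigma)$
with a randomized method and about $n^{4.5}$ evaluations. The thresholds in that model are
determined in~\cite{LR} for Lipschitz functions and studied in~\cite{PV} for smooth ones.
Comparing Theorem~\ref{thm:upper}(a) with \cite[Theorem~III.4]{PV} shows that rounding is less
harmful than arbitrary error by a factor of about $\sqrt n$ when $\kappa\le n$.

When $Q$ is strictly increasing, our algorithms use only exact comparisons. That model is treated
in~\cite{KNT,ZL}, and Richt\'arik and Mahran~\cite{RM} give an accelerated subspace method for it
based on normalized gradients. Coupling two sequences by a search on a segment is a known
acceleration device~\cite{NGGD}, and reducing separation to membership is classical~\cite{GLS}.
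With rounded values, gradient directions are available only on a few level surfaces, and most
nearby points tie. The new ingredients for this situation are the poll iteration, the accounting
in Proposition~\ref{prop:stage}, and the stencil $\{z\pm p_i\}$ in Section~\ref{sec:cut}.

The results have three limitations. First, the terms of the thresholds that involve $n$ are
determined only up to the factor $\log N$ between $n$ and $M$. Second, the constants are not
optimized, so the theorems do not certify the three-digit experiments in~\cite{Zhang}, which also
use a different solver. Third, we assume that $Q$ is applied to the exact value and that the
variables can be specified accurately. The lower bounds of~\cite{PV} show that the improvement is
lost if errors of size $\sigma$ may occur before the rounding.

\end{document}
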